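# The Minimax Rate of Network Estimation in the Monotone Single Index Multi-variate Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an influence network from a single multi-variate time series is difficult when each node responds to its parents through an unknown non-linearity. Gao and Raskutti (2021) introduced the monotone single index multi-variate autoregressive model (SIMAM) for this problem. They obtained the rate $T^{-1/3}\sqrt{s\log(TM)}$, where $T$ is the number of time points, $M$ the number of nodes and $s$ the sparsity level. We show that, under their assumptions, the minimax rate for the columns of the network is
$$\epsilon+T^{-1/3}+\sqrt{s\log(eM/s)/T},$$
where $\epsilon$ is the slack in the identifiability condition, which also enters their bound. An alternating projected gradient algorithm attains this rate in polynomial time, with martingale difference noise and no mixing condition. The lower bound matches up to constants. In particular, the index cannot be estimated at the parametric rate even in a network with four nodes: a single round of feedback can make two indices at distance of order $T^{-1/3}$ indistinguishable.

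## 1 Introduction

Records of crimes, news posts and neural spikes are often used to infer which nodes of a system drive which others. Parametric autoregressions do this by fixing how a node responds to its parents. The monotone SIMAM of Gao and Raskutti (2021) leaves the response unspecified, apart from monotonicity and a Lipschitz bound, and describes the network through one sparse index vector per node.

The main theorem of that paper bounds the error of each index by $T^{-1/3}\sqrt{s\log(TM)}$, up to the identifiability slack. This leaves two questions. First, the bound multiplies the cost of learning the link by the cost of selecting the parents. Can the two costs be added instead? Second, $T^{-1/3}$ is the natural rate for the link, whereas an index can often be estimated at rate $T^{-1/2}$ from independent data. Is the slower rate necessary for the network? We answer both questions affirmatively.

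### 1.1 Related works

For independent data, Kalai and Sastry (2009) alternate isotonic regression with perceptron steps. Kakade et al. (2011) add a Lipschitz constraint to the isotonic step, Ganti et al. (2017) combine this with sparse projections, and Hu, Tian and Yang (2024) compute the constrained fit in nearly linear time.

The closest result for sparse indices is due to Dai et al. (2021), who prove the rate $\epsilon+n^{-1/3}\sqrt{s}\log(np)$ for $n$ independent responses and $p$ covariates. Gao and Raskutti (2021) adapt their algorithm to time series. We know of no sharper bound for SIMAM. Our algorithm combines the orthogonal step of Dai et al. with the Lipschitz fit of Kakade et al., and its deterministic analysis follows these papers.

With independent samples, the index can be estimated at a parametric rate under Gaussian designs (Plan, Vershynin and Yudovina, 2017) or under smoothness conditions (Balabdaoui, Groeneboom and Hendrickx, 2019). The classical $n^{-1/3}$ lower bound for isotonic regression concerns the link and gives no lower bound for the index.

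For dependent data we use offset chaining, developed by Rakhlin and Sridharan (2014) and applied to single trajectories by Ziemann, Sandberg and Matni (2022). In linear regression, adaptive sampling is known to inflate the suitably scaled error of one coefficient by a factor depending on the dimension (Khamaru et al., 2021; Lin et al., 2023). Our lower bound is related in spirit. Its construction is different, because the covariates must themselves follow a SIMAM and satisfy its identifiability condition.

### 1.2 Contributions

- We prove the rate $\epsilon+T^{-1/3}+\sqrt{s\log(eM/s)/T}$ for a polynomial-time algorithm. The stochastic error improves on the earlier bound by a factor of order at least $\min\{\sqrt{s\log(TM)},\,T^{1/6}\}$. It vanishes when $s\log(eM/s)=o(T)$, whereas the earlier bound requires $s\log(TM)=o(T^{2/3})$.
- We allow unbounded data, at the price of a factor $(\log T)^{1/3}$ on the term $T^{-1/3}$ only.
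- We prove that each of the three terms is necessary. The lower bound uses bounded processes with conditionally independent coordinates, in which every node satisfies all the assumptions.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm. For $a,b\in\mathbb R^T$, let $\langle a,b\rangle_T=a^\top b/T$ and $\|a\|_T^2=\langle a,a\rangle_T$, and let $\bar a$ be the average entry of $a$. Scalar functions act on vectors entrywise.

The set of unit vectors in $\mathbb R^M$ with at most $k$ nonzero entries is $\mathbb S_k$. The map $\Phi_s$ keeps $s$ entries of largest magnitude and sets the others to zero. For a unit vector $u$, put $P_u^\perp=I-uu^\top$. We write $[v]_a$ for $v$ clipped to $[-a,a]$, and $|E|$ for the length or cardinality of a set. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Lipschitz isotonic regression

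Let $\mathcal M_L$ be the class of non-decreasing $L$-Lipschitz functions on $\mathbb R$. For $v\in\mathbb R^T$, let $\operatorname{liso}_v$ be the Euclidean projection onto $\{f(v):f\in\mathcal M_L\}$. When $v$ is sorted, this set is the polyhedron
$$\{m:\ 0\le m_{t+1}-m_t\le L(v_{t+1}-v_t)\ \text{ for all }t<T\}.\tag{1}$$
The projection can be computed in time $O(T^2)$ or less (Kakade et al., 2011; Hu et al., 2024).

The set (1) is closed under adding constants and under clipping. Hence $\operatorname{liso}_v(a)$ has average $\bar a$, and its entries lie between the smallest and largest entries of $a$. Like every projection onto a closed convex set, it satisfies
$$\|\operatorname{liso}_v(a)-\operatorname{liso}_v(b)\|_T^2\le\langle a-b,\ \operatorname{liso}_v(a)-\operatorname{liso}_v(b)\rangle_T.\tag{2}$$

## 3 Model and Algorithm

### 3.1 The monotone SIMAM

We observe $X_0,\dots,X_T\in\mathbb R^M$, adapted to a filtration $(\mathcal F_t)$, with
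$$X_{t,j}=f_j^*(X_{t-1}^\top u_j^*)+Z_{t,j},\qquad f_j^*\in\mathcal M_L,\quad u_j^*\in\mathbb S_{s^*},\quad \mathbb E[Z_{t,j}\mid\mathcal F_{t-1}]=0.\tag{3}$$
The network is $A^*=(u_1^*,\dots,u_M^*)$. Let $\mathbf X$ be the matrix with rows $X_0,\dots,X_{T-1}$.

Nodes are estimated separately, and all constants may depend on the node. We fix $j$, drop it from the notation, and write
$$y=(X_{1,j},\dots,X_{T,j})^\top,\qquad \mu=f^*(\mathbf Xu^*),\qquad z=y-\mu.$$

### 3.2 Alternating projected gradient descent

**Algorithm 1.** The parameters are a sparsity level $s$, the constant $L$, and the eigenvalue bound $\beta$ in (A3) below.

1. Set $\tilde u=\mathbf X^\top(y-\bar y\mathbf 1)/T$ and $u^{(0)}=\Phi_s(\tilde u)/\|\Phi_s(\tilde u)\|$. If $\tilde u=0$, take $u^{(0)}=e_1$.
2. For $k=1,\dots,K$, write $u=u^{(k-1)}$ and set
$$\tilde u=u+\frac{1}{L\beta T}\,P_u^\perp\mathbf X^\top\big(y-\operatorname{liso}_{\mathbf Xu}(y)\big),\qquad u^{(k)}=\frac{\Phi_s(\tilde u)}{\|\Phi_s(\tilde u)\|}.$$

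The only change from the algorithm of Gao and Raskutti is the Lipschitz constraint. It needs no new parameter, since their step size already uses $L$.

**Remark.** The constraint matters for dependent data, as the standard bisection example from online learning shows. Let $z_t$ be independent fair signs, $v_1=0$ and $v_{t+1}=v_t-2^{-t}z_t$. Then $v$ is predictable and $z$ is a non-decreasing function of $v$, so unconstrained isotonic regression reproduces pure noise exactly. A union bound over the orderings induced by the design, as used in the earlier analysis, is therefore not justified by the martingale property alone. Our proof does not use it.

## 4 Main results

### 4.1 Assumptions

**Identifiability.** For some $\alpha>0$ and $\epsilon\ge0$, all $u\in\mathbb S_s$ and all non-decreasing $f$,
$$\|f(\mathbf Xu)-\mu\|_T^2\ge\alpha\|u-u^*\|^2-\epsilon^2.\tag{A1}$$
The upper bound uses (A1) only for $f\in\mathcal M_L$.

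**Noise distribution.** For some $\sigma>0$, all $t$ and all $\lambda\in\mathbb R$,
$$\mathbb E[e^{\lambda z_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}.\tag{A2}$$

**Boundedness.** For some $\beta>0$ and $B\in(0,\infty]$,
$$\|\mathbf Xw\|_T^2\le\beta\quad\text{for all }w\in\mathbb S_{2s+s^*},\tag{A3}$$
$$\max_t y_t-\min_t y_t\le B,\qquad\max_t\mu_t-\min_t\mu_t\le B.\tag{A4}$$

Conditions (A1)–(A3) are those of Gao and Raskutti. They also assume bounded data, and a process bounded by $M_x$ satisfies (A4) with $B=2M_x$. Taking $B=\infty$ removes (A4).

Conditions (A1), (A3) and (A4) concern the random trajectory. We denote by $\mathcal E=\mathcal E_j$ the event on which they hold, and we never condition on it. Decreasing $\alpha$ if necessary, we assume $\alpha\le L^2\beta$. Put
$$\bar L=L\sqrt\beta,\qquad\kappa=\bar L^2/\alpha\ge1,\qquad B_0=\min\{B,2\bar L\sqrt T\},\qquad\Lambda=\log(e+B_0/\bar L).$$

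### 4.2 Convergence guarantee

**Theorem 1.** *Assume (3) and (A2), and let $\delta,\gamma\in(0,1)$. Suppose that $s^*\le s\le M$ and that either $\sqrt{s^*/s}\le(1-\delta)/\kappa$ or $s=M$. Define*
$$\rho=\Big(\frac{\sigma^2\bar L\Lambda}{T}\Big)^{1/3}+\sigma\sqrt{\frac{s\log\frac{e\kappa M}{\delta s}+\log\frac1\gamma}{T}}.$$
*On $\mathcal E$, outside an event of probability at most $\gamma$, the iterates of Algorithm 1 satisfy*
$$\|u^{(K)}-u^*\|^2\le2\Big(1-\frac{\delta}{2\kappa}\Big)^K+C\Big(\frac{\epsilon^2}{\delta\alpha}+\frac{\kappa\rho^2}{\delta^2\alpha}\Big)\qquad\text{for all }K\ge0.$$

The sparsity condition in the main theorem of Gao and Raskutti implies ours. Their statistical error has the same two-term form, with a quantity of order $T^{-1/3}\sqrt{s\log(TM)}$ in place of $\rho$.

Now regard $L,\alpha,\beta,\sigma,B,\delta,\gamma$ as constants. Since $\log M\le s\log(eM/s)$, a union bound over the nodes does not change the rate. After $O(\log T)$ iterations, the estimate $\widehat A=(\hat u_1,\dots,\hat u_M)$ satisfies
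$$M^{-1/2}\|\widehat A-A^*\|_F\le\max_j\|\hat u_j-u_j^*\|\lesssim\epsilon+T^{-1/3}+\sqrt{\frac{s\log(eM/s)}{T}}.\tag{4}$$
The in-sample prediction error has the same rate.

**Proposition 2.** *On the event of Theorem 1, every $u\in\mathbb S_s$ satisfies*
$$\|\operatorname{liso}_{\mathbf Xu}(y)-\mu\|_T\le C\rho+2\bar L\|u-u^*\|.$$

### 4.3 Optimality

Let $\mathcal P$ be the class of models (3), with the natural filtration, that have the following properties:

- The coordinates of $X_t$ are conditionally independent given the past, $|X_{t,j}|\le3$, and $L=1$. In particular, (A2) and (A4) hold with $\sigma=3$ and $B=6$.
- With probability at least $1-1/T$, conditions (A1) and (A3) hold at every node, with constants $\alpha_0,\epsilon,\beta_0$.

**Theorem 3.** *There are absolute constants $0<\alpha_0\le\beta_0$ and $c>0$ such that the following holds. Suppose that $M\ge4$, $2\le s^*\le s\le M$, $s\log(eM/s)\le cT$ and $1/T\le\epsilon\le1$. Put*
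$$\psi=\epsilon+T^{-1/3}+\sqrt{s^*\log(eM/s^*)/T}.$$
*Then, with the infimum taken over all estimators,*
$$\inf_{\hat u_1}\ \sup_{P\in\mathcal P}\ P\big(\|\hat u_1-u_1^*\|\ge c\psi\big)\ge\frac13.$$

**Corollary 4.** *In the setting of Theorem 3, take $s=\min\{M,\lceil4(\beta_0/\alpha_0)^2s^*\rceil\}$. The minimax rate in probability over $\mathcal P$ for the loss $\max_j\|\hat u_j-u_j^*\|$ is $\psi$, and Algorithm 1 attains it.*

This follows from Theorem 3 and from (4) with $\delta=1/2$.

## 5 Proof Overview

For the upper bound, we let the stochastic error at an index $u$ grow by a small multiple of $\|u-u^*\|$. The contraction of the algorithm absorbs this term. It is then enough to cover the index at a constant relative resolution, and the link and the index contribute separately.

For the lower bound, we use two copies of the link that explain the early data equally well. The later covariates are placed where the difference between the copies equals the effect of an extra edge.

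This section derives the theorems from five lemmas, which are proved in the Appendix.

### 5.1 Iterative guarantee

Let $\nu=\sqrt{s^*/s}$ if $s<M$, and $\nu=0$ if $s=M$. In both cases $\nu\le(1-\delta)/\kappa$. Define
$$N_0=|\bar z|+\beta^{-1/2}\sup_{w\in\mathbb S_{2s+s^*}}\langle z,\mathbf Xw\rangle_T,$$
$$e_u=\operatorname{liso}_{\mathbf Xu}(y)-\operatorname{liso}_{\mathbf Xu}(\mu),\qquad N(u)=N_0+\|e_u\|_T.$$

**Lemma 5.** *On $\mathcal E$, let $u\in\mathbb S_s$ satisfy $\langle u,u^*\rangle\ge0$. Let $\tilde u$ be its update in step 2, and put $q=\Phi_s(\tilde u)$. Then $\big\|q/\|q\|-u^*\big\|\le\|q-u^*\|$ and*
$$(1-\nu)\|q-u^*\|^2\le\Big(1-\frac1\kappa\Big)\|u-u^*\|^2+\frac{\epsilon^2}{\bar L^2}+\frac{2N(u)}{\bar L}\|q-u^*\|.$$

**Lemma 6.** *On $\mathcal E$, if $\epsilon^2\le3\alpha$ and $N_0<\frac\delta2\sqrt{\alpha/\kappa}$, then $\langle u^{(0)},u^*\rangle>0$.*

### 5.2 Bounding the remainder term

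For $\eta\in(0,1]$, let $\rho_\eta$ be defined as $\rho$, with $\log\frac{eM}{\eta s}$ in place of $\log\frac{e\kappa M}{\delta s}$.

**Lemma 7.** *There is an absolute constant $C_1\ge1$ such that, for each $\eta\in(0,1]$, the following holds on $\mathcal E$ outside an event of probability at most $\gamma$:*
$$N(u)\le C_1\big(\rho_\eta+\eta\bar L\|u-u^*\|\big)\qquad\text{for all }u\in\mathbb S_s.$$

### 5.3 Induction

*Proof of Theorem 1.* Put $a=\delta/\kappa$ and $\eta=a/(6C_1)$, so that $\rho_\eta\le C\rho$. Work on the event of Lemma 7, and set
$$R^2=\frac{2\epsilon^2}{\delta\alpha}+\frac{16C_1^2\kappa\rho_\eta^2}{\delta^2\alpha}.$$
If $R>1$, the theorem follows from $\|u^{(K)}-u^*\|\le2$. So assume $R\le1$. Then $\epsilon^2\le\alpha/2$ and $N_0\le N(u^*)\le C_1\rho_\eta\le\frac\delta4\sqrt{\alpha/\kappa}$. Lemma 6 gives $\|u^{(0)}-u^*\|^2\le2$.

Suppose that an iterate $u$ has $d^2:=\|u-u^*\|^2\le2$, which is equivalent to $\langle u,u^*\rangle\ge0$. Let $d_+=\|q-u^*\|$ be as in Lemma 5. By Lemma 7,
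$$\frac{2N(u)}{\bar L}d_+\le\frac a4d_+^2+\frac{4N(u)^2}{a\bar L^2}\le\frac a4d_+^2+\frac a4d^2+\frac{8C_1^2\rho_\eta^2}{a\bar L^2}.$$
Put $p=1-1/\kappa+3a/4\in[3a/4,1]$. Since $1-\nu\ge1-1/\kappa+a$, Lemma 5 yields
$$p\,d_+^2\le(p-a/2)\,d^2+(a/2)R^2.$$
Thus the squared error of the next iterate is at most $\chi d^2+(1-\chi)R^2$, where $\chi=1-a/(2p)\in[0,1-a/2]$. This is again at most $2$. By induction, $\|u^{(K)}-u^*\|^2\le2\chi^K+R^2$. ∎

*Proof of Proposition 2.* The vector $f^*(\mathbf Xu)$ is feasible for the projection, so
$$\|\operatorname{liso}_{\mathbf Xu}(\mu)-\mu\|_T\le\|f^*(\mathbf Xu)-\mu\|_T\le\bar L\|u-u^*\|.$$
Add the bound on $\|e_u\|_T$ from Lemma 7, and use $C_1\eta\le1$. ∎

### 5.4 Least favorable processes

We now work under the conditions of Theorem 3. Taking $c$ small makes $T$ larger than any required absolute constant.

Write $X_t=(Y_t,W_t,S_t,\xi_t)$ with $\xi_t\in\mathbb R^{M-3}$, and let $n=\lfloor T/3\rfloor$. Stage I consists of the times $t<n$, stage II of $n<t\le2n$, and stage III of $t>2n$. Stage III serves only to make nodes $2,\dots,M$ identifiable. Let $f_0(v)=([v]_3-[v]_1)/2$. This function is odd, vanishes on $[-1,1]$, and is bounded by $1$.

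At each time the coordinates are generated independently given the past, as follows.

- The entries of $\xi_t$ are fair signs for $t\le2n$, and uniform on $[-3,3]$ for odd $t>2n$. For even $t>2n$, set $\xi_t=f_0(\xi_{t-1})$. Each of these nodes is its own parent, with link $f_0$.
- In stage I, $S_t=0$. At time $n$ it jumps to a fair sign $\zeta$, and it keeps that value through stage II. In stage III, it equals $[S_{t-1}]_1$ plus a uniform variable on $[-2,2]$. This node is its own parent, with link $[\,\cdot\,]_1$.
- The node $W_t$ has conditional mean $f_0(\xi_{t-1,1})$, which is zero for $t\le2n$. We call it *parked* when it takes values in $\{-3,3\}$. It is parked at time $n$ and in stage III. In stages I and II it is built from a fresh uniform variable $U_t$ on $[-1,1]$, as specified below.
- $Y_0$ is a fair sign, and $Y_{t+1}\in\{-1,1\}$ has conditional mean $g(W_t+\Delta\,\omega^\top X_t)$. Here $g\in\mathcal M_{1/2}$, $|g|\le1/2$ and $0<\Delta\le1/32$. The vector $\omega$ is zero or a unit vector with $\omega_1=\omega_2=0$.

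Node 1 therefore has a $1$-Lipschitz link and the index
$$u_\omega=\frac{e_2+\Delta\omega}{\|e_2+\Delta\omega\|}.$$
For a unit vector $\omega$ we have $\|u_\omega-u_0\|\ge\Delta/2$. We use one construction for each term of $\psi$.

**Construction A (feedback).** Let $J=\lceil T^{1/3}\rceil$, $h=1/J$ and $\Delta=h/8$. Divide $[-1/2,1/2]$ into $J$ bins of width $h$, with centers $x_k$. Let $\varphi_k$ equal $1$ within distance $h/4$ of $x_k$, vanish beyond distance $h/2$, and be linear in between. For $\theta\in\{0,1\}^J$, put
$$g_\theta(v)=\frac14\Big([v]_2+\Delta\sum_k\theta_k\varphi_k(v)\Big).$$
Its slope on $[-2,2]$ lies in $[1/8,3/8]$. Consider the following experiment.

1. Draw $\theta^0$ uniformly. Generate $H=(X_0,\dots,X_n)$ with $g=g_{\theta^0}$, $\omega=0$, and $W_t=U_t$ in stage I.
2. Given $H$, draw $\theta^1$ from the conditional law of $\theta^0$, independently of $\theta^0$. Put
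$$D=\{k:\theta_k^0-\theta_k^1=\zeta\},\qquad\Gamma=\bigcup_{k\in D}[x_k-h/8,\ x_k+h/8].$$
3. Generate the rest of the trajectory with $g=g_{\theta^0}$ and $\omega=0$. In stage II, set $W_t=U_t$ if $U_t\in\Gamma$. Otherwise park $W_t$, with probabilities chosen to make its overall conditional mean zero. This is possible because $|\Gamma|\le1/4$.

By Bayes' rule, $(\theta^1,H)$ and $(\theta^0,H)$ have the same law. This fact is often called the Nishimori identity. Moreover,
$$g_{\theta^0}(W_t)=g_{\theta^1}(W_t+\Delta S_t)\qquad\text{for all }t\ge n.\tag{5}$$
Indeed, if $W_t=\pm3$, both sides equal $\pm1/2$. Otherwise $S_t=\zeta$, and both arguments lie within $h/4$ of some $x_k$ with $k\in D$. The two sides are then $(W_t+\Delta\theta_k^0)/4$ and $(W_t+\Delta\zeta+\Delta\theta_k^1)/4$, which agree.

For $b\in\{0,1\}$, let $P_{b,\theta}$ be the law of the trajectory given $\theta^b=\theta$. It is a process of the form above, with $g=g_\theta$ and $\omega=be_3$. For $b=0$ this is the definition. For $b=1$ it holds up to time $n$ because of the equality of laws and because $S_t=0$ in stage I. After time $n$ it holds by (5).

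Given $\theta^b$, the unobserved set $D$ enters only the transition law of $W_t$, and it does not change the mean of that law. Averaging over $D$ therefore preserves both (3) and conditional independence in the natural filtration. Finally,
$$2^{-J}\sum_\theta P_{0,\theta}=2^{-J}\sum_\theta P_{1,\theta},\tag{6}$$
since each side is the law of the trajectory in the experiment.

**Construction B (sparsity).** Take $g=[\,\cdot\,]_2/4$, and $W_t=U_t$ in stages I and II. Let $\omega$ be zero or an $(s^*-1)$-sparse unit vector supported on coordinates $4,\dots,M$. Denote the law by $P_\omega$.

**Construction C (slack).** Let $h=\epsilon/8$ and $\Delta=h/4$. In stages I and II, let $W_t$ be $U_t$ rounded to the nearest multiple of $h$. Let $\operatorname{st}(v)$ equal $kh$ when $|v-kh|\le h/4$ for an integer $k$, and be linear in between. Take $g=[\operatorname{st}]_2/4$. Then $g(W_t+\Delta S_t)=g(W_t)$ for every $t$, so $\omega=0$ and $\omega=e_3$ give the same law.

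**Lemma 8.** *There are absolute constants $\alpha_0\le\beta_0$ with the following property. In Constructions B and C, the probability that (A1) or (A3) fails at some node is at most $1/(2T)$. Under $P_{b,\theta}$, it is at most*
$$1/(2T)+\mathbb P(|D|<J/20\mid\theta^b=\theta).$$

**Lemma 9.** *In Construction A, $\mathbb P(|D|<J/20)\le e^{-J/200}$.*

*Proof of Theorem 3.* It suffices to treat each term of $\psi$ separately.

*The term $T^{-1/3}$.* By Lemmas 8 and 9 and Markov's inequality, for each $b$ the fraction of $\theta$ with $P_{b,\theta}\notin\mathcal P$ is at most $2Te^{-J/200}\le1/6$. Fix an estimator $\hat u_1$. Under the common law (6), there is a $b$ for which the event $\|\hat u_1-u_{be_3}\|\ge\Delta/4$ has probability at least $1/2$. This event therefore has probability at least $1/3$ under some $P_{b,\theta}\in\mathcal P$. Also $\Delta\ge T^{-1/3}/16$.

*The sparse term.* For two sign variables with means $m,m'\in[-1/2,1/2]$,
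$$\mathrm{KL}\le\frac{(m-m')^2}{1-m'^2}\le\frac43(m-m')^2.\tag{7}$$
The entries of $\xi_t$ are independent and centered, with variance at most $3$. The chain rule thus gives $\mathrm{KL}(P_\omega\|P_0)\le T\Delta^2/4$.

The standard sparse Varshamov–Gilbert packing provides, for $1\le k\le m$, a set of $Q\ge2$ unit $k$-sparse vectors in $\mathbb R^m$ at mutual distance at least $1/2$, with $\log Q\ge ck\log(em/k)$. Take $m=M-3$ and $k=\min\{s^*-1,m\}$, so that $\log Q\ge cs^*\log(eM/s^*)$. The corresponding indices $u_\omega$, together with $u_0$, are $\Delta/4$-separated.

Choose $\Delta$ to be a small multiple of $\sqrt{s^*\log(eM/s^*)/T}$, so that each divergence is at most $(\log Q)/100$. By Fano's inequality (Tsybakov, 2009, Theorem 2.5), under one of these laws the error is at least $\Delta/8$ with probability at least
$$\frac{\sqrt Q}{1+\sqrt Q}\Big(1-\frac1{50}-\sqrt{\frac1{50\log Q}}\Big)>\frac13.$$
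All these laws belong to $\mathcal P$ by Lemma 8.

*The term $\epsilon$.* Construction C gives two models in $\mathcal P$ with the same law and with indices at distance at least $\epsilon/64$. ∎

## 6 Conclusion

Under the assumptions of Gao and Raskutti, the columns of a SIMAM network can be estimated in polynomial time at rate $\epsilon+T^{-1/3}+\sqrt{s\log(eM/s)/T}$, and no estimator improves on this uniformly. Our lower bound concerns the worst column, and its $T^{-1/3}$ term uses a noise law that depends on the history, as the martingale assumption allows. We do not determine the optimal rate for the averaged Frobenius loss or for the smaller class with i.i.d. innovations.

## References

- Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics* 46.
- Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
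- Ganti, R., Rao, N., Balzano, L., Willett, R. and Nowak, R. (2017). On learning high dimensional structured single index models. *AAAI*.
- Gao, Y. and Raskutti, G. (2021). Improved prediction and network estimation using the monotone single index multi-variate autoregressive model. arXiv:2106.14630.
- Hu, L., Tian, K. and Yang, C. (2024). Omnipredicting single-index models with multi-index models. arXiv:2411.13083.
- Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.
- Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
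- Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference* 9.
- Plan, Y., Vershynin, R. and Yudovina, E. (2017). High-dimensional estimation with geometric constraints. *Information and Inference* 6.
- Rakhlin, A. and Sridharan, K. (2014). Online nonparametric regression. arXiv:1402.2594.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Ziemann, I., Sandberg, H. and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.

## 7 Appendix

### 7.1 Proof of Lemma 5

For $\lambda=1$, the next inequality is due to Kakade et al. (2011). The orthogonal step needs it for all $\lambda\in[0,1]$.

**Lemma 10.** *Let $v,v^*\in\mathbb R^T$, $f^*\in\mathcal M_L$, $\mu=f^*(v^*)$ and $m=\operatorname{liso}_v(\mu)$. For every $\lambda\in[0,1]$,*
$$\langle\mu-m,\ v^*-\lambda v\rangle_T\ge\|\mu-m\|_T^2/L.$$

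*Proof.* Sort $v$. The entries of $m$ lie in the range of $f^*$. Let $F$ be a right inverse of $f^*$ on that range. Then $F(b)-F(a)\ge(b-a)/L$ for $a\le b$. Put $\phi=\lambda v-F(m)$.

If the lower constraint in (1) is active at $t$, then $\phi_{t+1}-\phi_t=\lambda(v_{t+1}-v_t)\ge0$. If the upper constraint is active, then $\phi_{t+1}-\phi_t\le(\lambda-1)(v_{t+1}-v_t)\le0$. So $\phi$ is a feasible direction at $m$, and $\langle\mu-m,\phi\rangle_T\le0$. Hence
$$\langle\mu-m,v^*-\lambda v\rangle_T\ge\langle f^*(v^*)-f^*(F(m)),\ v^*-F(m)\rangle_T\ge\|\mu-m\|_T^2/L.\qquad∎$$

*Proof of Lemma 5.* The norm of $q$ is at least the norm of $\tilde u$ restricted to the support of $u$, which is at least $\langle\tilde u,u\rangle=1$. So $q/\|q\|$ is the projection of $q$ onto the unit ball. This proves the first claim.

The hard thresholding inequality of Liu and Barber (2020) states that $\langle x-\Phi_s(x),w-\Phi_s(x)\rangle\le\frac\nu2\|w-\Phi_s(x)\|^2$ for every $x$ and every $s^*$-sparse $w$. It is trivial when $s=M$. Insert it into the identity
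$$\|q-u^*\|^2=\|u-u^*\|^2-\|q-u\|^2+2\langle\tilde u-q,u^*-q\rangle+2\langle\tilde u-u,q-u^*\rangle.$$
With $r=\mu-\operatorname{liso}_{\mathbf Xu}(\mu)$, we obtain
$$(1-\nu)\|q-u^*\|^2\le\|u-u^*\|^2-\|q-u\|^2+\frac2{L\beta}\big\langle r+z-e_u,\ \mathbf XP_u^\perp(q-u^*)\big\rangle_T.$$

We bound the last inner product in three parts. The vector $P_u^\perp(q-u^*)$ is $(2s+s^*)$-sparse, so
$$\langle z-e_u,\mathbf XP_u^\perp(q-u^*)\rangle_T\le\sqrt\beta\,N(u)\|q-u^*\|.$$
Since $\|P_u^\perp q\|\le\|q-u\|$,
$$\langle r,\mathbf XP_u^\perp q\rangle_T\le\frac{\|r\|_T^2}{2L}+\frac{L\beta}2\|q-u\|^2.$$
Lemma 10 with $\lambda=\langle u,u^*\rangle$ gives $\langle r,\mathbf XP_u^\perp u^*\rangle_T\ge\|r\|_T^2/L$. Together,
$$(1-\nu)\|q-u^*\|^2\le\|u-u^*\|^2-\frac{\|r\|_T^2}{\bar L^2}+\frac{2N(u)}{\bar L}\|q-u^*\|.$$
Applying (A1) to $\|r\|_T^2$ finishes the proof. ∎

### 7.2 Proof of Lemma 6

Let $V=\|\mu-\bar\mu\mathbf 1\|_T$. Condition (A1), with $u=-u^*$ and a constant function, gives $V^2\ge4\alpha-\epsilon^2\ge\alpha$. Lemma 10 with $v=0$ gives $\langle\mu-\bar\mu\mathbf 1,\mathbf Xu^*\rangle_T\ge V^2/L$. Therefore the vector $\tilde u$ of step 1 satisfies $\langle\tilde u,u^*\rangle\ge V^2/L-\sqrt\beta N_0$.

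Let $q=\Phi_s(\tilde u)$. From $\|q\|^2=\langle\tilde u,q\rangle$ we get $\|q\|\le\sqrt\beta(V+N_0)$. Each discarded entry has magnitude at most $\|q\|/\sqrt s$, so $|\langle\tilde u-q,u^*\rangle|\le\nu\|q\|$. Using $V/\bar L\ge\kappa^{-1/2}$ and $\nu\le(1-\delta)\kappa^{-1/2}$, we conclude that
$$\langle q,u^*\rangle\ge\sqrt\beta\big[V(V/\bar L-\nu)-2N_0\big]\ge\sqrt\beta\big[\delta\sqrt{\alpha/\kappa}-2N_0\big]>0.\qquad∎$$

### 7.3 Proof of Lemma 7

Call $a\in\mathbb R^T$ predictable if each $a_t$ is $\mathcal F_{t-1}$-measurable. By (A2), for every real $b$ the variable $\exp(b\sum a_tz_t-b^2\sigma^2\sum a_t^2/2)$ has expectation at most $1$. Markov's inequality then gives, for all $\lambda,x>0$,
$$\mathbb P\Big(\langle z,a\rangle_T>\lambda\|a\|_T^2+\frac{\sigma^2x}{2\lambda T}\Big)\le e^{-x}.\tag{8}$$
We chain this inequality along deterministic nets. The metric needs to dominate the empirical distance only on $\mathcal E$.

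**Lemma 11.** *Let $(\Theta,d)$ be a deterministic metric space, and let $r>0$ and $\mathsf H,x\ge1$. Suppose that for every $\varepsilon\le r$ the space has an $\varepsilon$-net with at most $\exp(\mathsf Hr/\varepsilon)$ points. Let $a(\theta)$ be predictable for each $\theta$, with $\|a(\theta)-a(\theta')\|_T\le d(\theta,\theta')$ on $\mathcal E$. Then on $\mathcal E$, outside an event of probability at most $2e^{-x}$,*
$$\langle z,a(\theta)\rangle_T\le\tfrac12\|a(\theta)\|_T^2+C\big(r^2+\sigma^2(\mathsf H+x)/T\big)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* For $k\ge0$, let $\mathcal N_k$ be such a net at radius $r2^{-k}$. Apply (8) to every point of $\mathcal N_0$, with $\lambda=1/4$ and exponent $\mathsf H+x$. For $k\ge1$, apply it to $a(\theta)-a(\theta')$ for every pair in $\mathcal N_k\times\mathcal N_{k-1}$, with $\lambda=2^{3k/2}$ and exponent $2^{k+1}\mathsf H+x+k$. The total failure probability is at most $2e^{-x}$.

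Given $\theta$, choose $\theta_k\in\mathcal N_k$ within distance $r2^{-k}$. On $\mathcal E$ we have $a(\theta_k)\to a(\theta)$ and $\|a(\theta_k)-a(\theta_{k-1})\|_T\le3r2^{-k}$. Telescoping bounds $\langle z,a(\theta)\rangle_T$ by
$$\frac14\|a(\theta_0)\|_T^2+\frac{2\sigma^2(\mathsf H+x)}T+\sum_{k\ge1}\Big(9r^22^{-k/2}+\frac{\sigma^2(2^{k+1}\mathsf H+x+k)}{2^{3k/2+1}\,T}\Big).$$
Sum the series and use $\|a(\theta_0)\|_T^2\le2\|a(\theta)\|_T^2+2r^2$. ∎

The range of $\mathbf Xu$ can grow with $s$. To avoid paying for this, we cover the links in the weighted norm
$$\|f\|_*=\sup_v\frac{|f(v)|}{\max\{1,|v|/\sqrt\beta\}}.$$
On $\mathcal E$, every $u\in\mathbb S_s$ satisfies $\|f(\mathbf Xu)\|_T\le\sqrt2\|f\|_*$.

**Lemma 12.** *For every $\varepsilon>0$, the class $\mathcal U=\{f\in\mathcal M_L:f(0)=0,\ |f|\le B_0\}$ has an $\varepsilon$-net in $\|\cdot\|_*$ with at most $\exp(C\bar L\Lambda/\varepsilon)$ elements.*

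*Proof.* Rescale so that $L=\beta=1$. If $\varepsilon\ge1$, the zero function suffices. Otherwise let $m=\lceil4/\varepsilon\rceil$. We apply the classical grid coding of Lipschitz functions at every dyadic scale.

For $k\ge0$, record the integers $\lfloor m2^{-k}f(2^ki/m)\rfloor$ for $0\le i\le m$. They start at zero, have increments in $\{0,1\}$, and end at a value at most $mb_k$, where $b_k=\min\{1,B_02^{-k}\}$. The number of possible records at scale $k$ is at most
$$\sum_{i\le mb_k}\binom mi\le b_k^{-mb_k}(1+b_k)^m\le(e/b_k)^{mb_k}.$$
Two functions with the same record at scale $k$ differ by at most $2^{k+1}/m$ on $[0,2^k]$. If their records agree at all scales, their weighted distance on $[0,\infty)$ is therefore at most $4/m\le\varepsilon$.

Treat the negative half-line by applying the same coding to $-f(-v)$, and keep one function for each complete record. The logarithm of the number kept is at most $2m\sum_kb_k\log(e/b_k)\le Cm\log(e+B_0)$. ∎

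*Proof of Lemma 7.* By (A2), $|\bar z|\le3\rho_\eta$ with probability at least $1-\gamma/4$.

Take a $1/2$-net of the unit sphere on each support of size $\min\{M,2s+s^*\}$. Together these nets have at most $\exp(Cs\log(eM/s))$ points. Apply (8) to $\mathbf Xw$ at each point, with $\lambda=\rho_\eta/\sqrt\beta$. The supremum of a linear form on a sphere is at most twice its maximum on a $1/2$-net. Hence $N_0\le C\rho_\eta$ on $\mathcal E$, outside a further event of probability $\gamma/4$.

It remains to bound $e_u$. Extend each of the two fits defining $e_u$ to a function that is linear between design points and constant outside their range. On $\mathcal E$, both functions have oscillation at most $B_0$, by (A4) and because $|X_t^\top u|\le\sqrt{\beta T}$. Thus
$$e_u=b\mathbf 1+(f_1-f_2)(\mathbf Xu)\qquad\text{for some }b\in\mathbb R\text{ and }f_1,f_2\in\mathcal U.$$
The function $f_1-f_2$ is $L$-Lipschitz and vanishes at zero, and $e_u$ has average $\bar z$. So $|b|\le\bar L+3\rho_\eta$.

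For $i\ge0$, put $r_i=2^i\rho_\eta$. Let $\Theta_i$ be the deterministic set of all $\theta=(b,f_1,f_2,u)$ with
$$|b|\le\bar L+3\rho_\eta,\qquad f_1,f_2\in\mathcal U,\qquad u\in\mathbb S_s,\qquad\eta\bar L\|u-u^*\|\le r_i.$$
The vectors $a(\theta)=b\mathbf 1+(f_1-f_2)(\mathbf Xu)$ are predictable. On $\mathcal E$, their distances are dominated by
$$d(\theta,\theta')=|b-b'|+\sqrt2\|f_1-f_1'\|_*+\sqrt2\|f_2-f_2'\|_*+\bar L\|u-u'\|.$$
Use Lemma 12 for the links and a volume bound on each support for the index. For $\varepsilon\le r_i$, the logarithm of the covering number of $\Theta_i$ is then at most
$$\log\Big(1+\frac{C(\bar L+\rho_\eta)}\varepsilon\Big)+\frac{C\bar L\Lambda}\varepsilon+s\log\frac{eM}s+s\log\frac{Cr_i}{\eta\varepsilon}\le\frac{\mathsf Hr_i}\varepsilon,$$
where $\mathsf H=C\big(\bar L\Lambda/\rho_\eta+s\log\frac{eM}{\eta s}\big)$. By the definition of $\rho_\eta$, we have $\sigma^2\mathsf H/T\le C\rho_\eta^2$.

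Apply Lemma 11 to each $\Theta_i$ with $x_i=\log(8/\gamma)+i$. The failure probabilities sum to at most $\gamma/2$, and $\sigma^2x_i/T\le Cr_i^2$. Given $u$, take the least $i$ with $\eta\bar L\|u-u^*\|\le r_i$. By (2),
$$\|e_u\|_T^2\le\langle z,e_u\rangle_T\le\tfrac12\|e_u\|_T^2+Cr_i^2.$$
Since $r_i\le\rho_\eta+2\eta\bar L\|u-u^*\|$, the lemma follows. ∎

### 7.4 Proof of Lemma 8

We verify (A1) by finding many pairs of observations that a wrong index puts in the wrong order. In this subsection $\mu_t=f^*(X_t^\top u^*)$.

**Lemma 13.** *Given $c_0\in(0,1]$ and $\beta_0\ge1$, there are $\alpha_0,c_1\in(0,1)$ such that the following holds whenever $s\log(eM/s)\le c_1T$.*

*Let $u^*\in\mathbb S_s$ have $u_i^*>0$. Let $X_t$ and real variables $V_t$ be adapted to a filtration $(\mathcal G_t)$. Let $I_1,I_2\subset\{1,\dots,T-1\}$ be disjoint deterministic sets, each with at least $T/20$ elements. Let $G_1=[-3/4,3/4]$. Let $G_2\subset[-1/2,1/2]$ be a union of disjoint intervals of length at least $T^{-1/2}$, determined before the first time in $I_2$. Assume:*

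*(a) There are constants $v_0$ and $\tau\ge0$ such that, for $t,t'\in I_1\cup I_2$, we have $|X_t^\top u^*/u_i^*-v_0-V_t|\le\tau$ and*
$$\mu_t-\mu_{t'}\ge(V_t-V_{t'})/8-\tau\quad\text{whenever }-1\le V_{t'}\le V_t\le1.$$

*(b) Every unit vector $w$ with $w_i=0$ satisfies the following, after possibly being replaced by $-w$. For all Borel sets $E$,*
$$\mathbb P(V_t\in E,\ X_t^\top w\le0\mid\mathcal G_{t-1})\ge c_0|E|\qquad\text{if }t\in I_1,\ E\subset G_1,$$
$$\mathbb P(V_t\in E,\ X_t^\top w\ge\tfrac12\mid\mathcal G_{t-1})\ge c_0|E|\qquad\text{if }t\in I_2,\ E\subset G_2.$$

*Then, outside an event of probability at most $e^{-c_1T}$, condition (A3) with $\beta_0$ and the bound $|G_2|\ge1/80$ together imply (A1) with $\alpha_0$ and any $\epsilon\ge\max\{1/T,\tau\}$.*

*Proof.* Put $c_2=c_0/12800$, $C_0=4/c_2$ and $\ell=C_0/T$. Partition the line into cells of length $\ell$. Taking $c_1$ small ensures $4\ell\le T^{-1/2}$. When $|G_2|\ge1/80$, the cells contained in $G_2$ then have total length at least $1/160$.

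*Step 1: one direction.* Fix $w$ satisfying the inequalities in (b). For $k\in\{1,2\}$, call a cell *$k$-hit* if it contains $V_t$ for some $t\in I_k$ at which $X_t^\top w$ satisfies the corresponding inequality.

Let $E$ be a fixed union of cells with $|E|\ge1/640$. By successive conditioning, the probability that $E\subset G_k$ and no cell of $E$ is $k$-hit is at most $(1-c_0/640)^{T/20}\le e^{-c_2T}$. There are at most $2^{2/\ell}\le e^{c_2T/2}$ unions of cells inside $G_1$. So, outside an event of probability $2e^{-c_2T/2}$, for both values of $k$ the cells in $G_k$ that are not $k$-hit have total length below $1/640$.

Let $|r|\le1/4$. Shift the cells of $G_2$ by $r$ rounded toward zero to a multiple of $\ell$. They remain in $G_1$. At least $(1/160-2/640)/\ell=1/(320\ell)$ of the original cells are $2$-hit and have a $1$-hit shift. This gives at least $1/(320\ell)$ disjoint pairs $(t,t')$ with
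$$V_t,V_{t'}\in G_1,\qquad|V_t-V_{t'}-r|\le2\ell,\qquad(X_{t'}-X_t)^\top w\ge\tfrac12.\tag{9}$$
Reversing the pairs obtained for $-r$ gives the same conclusion for $-w$.

*Step 2: all directions.* Define $\eta_0$ by $64\beta_0\eta_0^2=1/(640C_0)$. Apply Step 1 to an $\eta_0$-net of $\{w\in\mathbb S_{2s}:w_i=0\}$, built on each support separately. The net has at most $\exp(Cs\log\frac{eM}{\eta_0s})$ points. For small $c_1$, the total failure probability is at most $e^{-c_1T}$.

If $w_0$ is the net point for $w$, then (A3) shows that $|X_t^\top(w-w_0)|>1/8$ for at most $64\beta_0\eta_0^2T=1/(640\ell)$ times. Discard the pairs containing these times. For every such $w$ and every $|r|\le1/4$, at least $1/(640\ell)$ disjoint pairs remain that satisfy (9) with $1/4$ in place of $1/2$.

*Step 3: identifiability.* Let $u\in\mathbb S_s$ and $d=\|u-u^*\|$. Write $u=p\,u^*/u_i^*+w$ with $p=u_i\le1$. Then $w$ is $2s$-sparse and $w_i=0$. If $p>0$, comparing norms gives $|1-p/u_i^*|\le\|w\|$, and hence $d\le2\|w\|$.

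Put $r=d/16$, and suppose first that $r\ge16(\ell+\tau)$. Take the pairs from Step 2 for $r$ and $w/\|w\|$, using any direction if $w=0$. By (a), each pair satisfies
$$0\le(X_t-X_{t'})^\top u^*/u_i^*\le d/8,\qquad\mu_t-\mu_{t'}\ge r/16.$$
It follows that $(X_t-X_{t'})^\top u\le\max\{p,0\}\,d/8-\|w\|/4\le0$. For any non-decreasing $f$, the residuals $\mu_t-f(X_t^\top u)$ and $\mu_{t'}-f(X_{t'}^\top u)$ therefore differ by at least $d/256$. Their squares sum to at least $d^2/(2\cdot256^2)$. Summing over the pairs gives
$$\|f(\mathbf Xu)-\mu\|_T^2\ge\frac{d^2}{1280\cdot256^2\,C_0}\ge\alpha_0d^2,\qquad\alpha_0:=[256(C_0+1)]^{-2}.$$
If instead $r<16(\ell+\tau)$, then $d\le256(C_0+1)\epsilon$. Hence $\alpha_0d^2\le\epsilon^2$, and (A1) holds trivially. ∎

*Proof of Lemma 8.* We check (A3) first, and then the hypotheses of Lemma 13 at each node.

*The eigenvalue bound.* Split the rows $\xi_t$ into three groups: $t\le2n$, odd $t>2n$, and even $t>2n$. Each group forms a matrix $\Xi$ with independent centered entries bounded by $3$. Hoeffding's inequality gives $\mathbb P(a^\top\Xi w>x)\le e^{-x^2/18}$ for unit vectors $a,w$.

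Take a union bound over $1/4$-nets for $a$ and for $3s$-sparse $w$, which contain at most $e^{CT}$ pairs. With probability at least $1-e^{-T}$, it gives $\|\Xi w\|\le C\sqrt T$ for all such $w$. The other three coordinates are bounded. So (A3) holds with an absolute constant $\beta_0\ge1$, with probability at least $1-3e^{-T}$.

*A small-ball bound.* Write $w=(w_1,w_2,w_3,w_\xi)$. If the entries of $\xi_t$ are fair signs or uniform on $[-3,3]$, then $w_\xi^\top\xi_t$ is symmetric, with variance at least $\|w_\xi\|^2$ and kurtosis at most $3$. The Paley–Zygmund inequality gives
$$\mathbb P\big(w_\xi^\top\xi_t\ge\|w_\xi\|/2\big)\ge3/32.\tag{10}$$
Also, each value of $Y_t$ has conditional probability at least $1/4$.

*Nodes $2,\dots,M$.* Each has index $e_i$ for some $i\ge3$. Split the odd times in $\{2n+1,\dots,T-1\}$ into two halves $I_1,I_2$, and let $G_2=[-1/2,1/2]$. Take $V_t=S_t$ if $i=3$, and $V_t=X_{t,i}-2$ otherwise. Then (a) holds with $\tau=0$, and $V_t$ has conditional density at least $1/6$ on $G_1$.

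For a unit vector $w$ with $w_i=0$, consider the events
$$w_1Y_t\ge\tfrac12|w_1|,\qquad w_2W_t\ge\tfrac12|w_2|,\qquad w_3S_t\ge\tfrac12|w_3|,\qquad w_\xi^\top\xi_t\ge\tfrac12\|w_\xi\|.$$
Given the past, they are independent of one another and of $V_t$. Their probabilities are at least $1/4$, $1/2$, $1/8$ and $3/32$. Together they imply $X_t^\top w\ge1/2$. Applying this to both $w$ and $-w$ proves (b) with an absolute $c_0$.

*Node 1.* Condition on $\zeta$, and in Construction A also on $\theta^b$. Let $\mathcal G_t$ contain the observations and the variables $U_{t'}$ up to time $t$. In Construction A, let it also contain $D$ from time $n$ on. Take $i=2$, $I_1=\{1,\dots,n-1\}$ and $I_2=\{n+1,\dots,2n\}$, with the following choices.

| Construction | $V_t$ | $G_2$ | $\tau$ |
|---|---|---|---|
| A | $W_t+b\Delta S_t$ | $\Gamma+b\Delta\zeta$ | $0$ |
| B | $U_t+\Delta\omega^\top X_t$ | $[-1/2,1/2]$ | $0$ |
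| C | $U_t$ | $[-1/2,1/2]$ | $\epsilon/8$ |

Condition (a) holds with $v_0=0$. In A and B this is because $g$ has slope at least $1/8$ on $[-1,1]$. In C it follows from $\mu_t=W_t/4$, $|W_t-U_t|\le h/2$ and $|\Delta S_t|\le h/4$. In A, the set $G_2$ consists of $|D|$ intervals of length $1/(4J)\ge T^{-1/2}$, so $|D|\ge J/20$ implies $|G_2|\ge1/80$.

For (b), choose the sign of $w$ so that $\zeta w_3\ge0$. In stage II, the inequalities $w_1Y_t\ge|w_1|/2$ and $w_\xi^\top\xi_t\ge\|w_\xi\|/2$ imply $X_t^\top w\ge1/2$. In stage I we have $S_t=0$, so the same inequalities for $-w$ imply $X_t^\top w\le0$.

In A and C, given $\mathcal G_{t-1}$, $Y_t$ and $\xi_t$, the variable $V_t$ has density $1/2$ on $G_k$ for $t\in I_k$. In B, this is true whenever $|\Delta\omega^\top X_t|\le1/4$. That condition depends only on $\xi_t$ and, by Chebyshev's inequality, fails with probability at most $16\Delta^2\le1/64$. By (10), condition (b) holds in all three cases with $c_0=\frac12\cdot\frac14\big(\frac3{32}-\frac1{64}\big)$.

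Apply Lemma 13 at every node, with the smaller of the two values of $c_0$. Apart from the event $|D|<J/20$ in Construction A, the total failure probability is at most $3e^{-T}+Me^{-c_1T}$. Since $\log M\le s\log(eM/s)\le cT$, this is at most $1/(2T)$ when $c$ is small. ∎

### 7.5 Proof of Lemma 9

Condition on $\zeta$ and on $W_0,\dots,W_{n-1}$, which are independent of $\theta^0$. The likelihood of $Y_1,\dots,Y_n$ factorizes over the bins. Hence the pairs $(\theta_k^0,\theta_k^1)$ are independent across $k$.

At least $J/2$ bins contain at most $T/J$ of the points $W_t$. Fix such a bin $k$. Let $p_0$ and $p_1$ be the probability mass functions of its responses when $\theta_k^0=0$ and $\theta_k^0=1$. The mean of each response changes by at most $\Delta/4$ between the two cases, so (7) gives
$$\mathrm{KL}(p_1\|p_0)\le\frac TJ\cdot\frac{\Delta^2}{12}=\frac T{768J^3}\le\frac1{768}.$$
For either value of $\zeta$, the Cauchy–Schwarz and Jensen inequalities yield
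$$\mathbb P(k\in D)=\frac12\sum\frac{p_0p_1}{p_0+p_1}\ge\frac14\Big(\sum\sqrt{p_0p_1}\Big)^2\ge\frac14e^{-\mathrm{KL}(p_1\|p_0)}\ge\frac15.$$
Thus $|D|$ is conditionally a sum of $J$ independent indicators, with total mean at least $J/10$. Hoeffding's inequality gives $\mathbb P(|D|<J/20)\le e^{-J/200}$. ∎
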